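\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}{{\scriptscriptstyle\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{tr}

\title{Persistent Excitation without Identifiability:\\ A Limitation of Closed-Loop Identification\\ in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller is persistently exciting if the Gram matrix of the states grows at least linearly in every direction, with probability tending to one. We ask whether this suffices to identify the system $Y_{t+1}=AY_t+U_t+V_{t+1}$, where $A$ is an unknown $n\times n$ matrix of spectral norm at most one and the noise is standard Gaussian. It suffices for all controllers if and only if $n\le2$. For $n\ge3$, the delay feedback $U_t=Y_{t-1}$ is persistently exciting, yet no estimator is consistent for every $A$. For $n\ge4$, the minimax error after any number of steps exactly equals the minimax error with no data. This closed loop is unstable, and we determine how much instability the effect requires. For $T\ge n\ge3$, $R\ge T^{12}$, and an initial state no larger than the noise in mean square, the largest $T$-step minimax error among controllers with regret at most $R$ is of order $\min\{1,\sqrt{n/T}+(n\log R)/T\}$, with universal constants. An explicit correction of least squares attains this rate.
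\end{abstract}

\section{Introduction}

Can feedback hide a system from an observer who sees every input and output, knows the control law, and knows the distribution of the noise? The familiar way for this to happen is a lack of excitation, when the signals fail to explore some direction. This paper shows that it can also happen when every direction is explored.

Our starting point is the work of Raginsky \cite{Rag}, who studies the minimax identification error $e_T(\Lambda,\gamma)$ as a function of both the uncertainty set $\Lambda$ and the controller $\gamma$. He bounds it from below by a reduction to testing among finitely many systems, followed by a Meta-Theorem that compares metric entropy with accumulated divergence. For the fully actuated linear system, he also proves an upper bound, following Nemirovski and Tsypkin \cite{NemTsy}: a persistently exciting controller with regret $R$ yields an estimate with error of order $\sqrt{R/T}$ \cite[Lemma~1]{Rag}. One might expect the regret to be an artifact of that particular estimate, and excitation to be all that matters. We prove three results about this system.
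\begin{enumerate}
\item The regret cannot be removed when $n\ge3$. One time-invariant linear controller is persistently exciting and defeats every estimator (Theorem~\ref{thm:main}). The reduction to finite testing cannot detect this: its best bound tends to zero, while for $n\ge4$ the true error stays at one.
\item The regret can be removed when $n\le2$. There, persistent excitation implies that the minimax error vanishes, however fast the state grows (Theorem~\ref{thm:two}).
\item For $T\ge n\ge3$, $R\ge T^{12}$ and an initial state of the size of the noise, the optimal dependence on the regret is an additive term $(n\log R)/T$ (Theorem~\ref{thm:rate}).
\end{enumerate}

Lai and Wei \cite{LaiWei} proved that least squares is consistent when the smallest eigenvalue of the Gram matrix diverges faster than the logarithm of the largest. They also showed that it can fail otherwise. Nielsen \cite{Nie} found that it fails in autoregressions with repeated explosive roots; see also Phillips and Magdalinos \cite{PhiMag} and Sarkar and Rakhlin \cite{SarRak}. Our closed loop has such roots. Those results, however, concern one estimator, and \cite{PhiMag} restores consistency in its setting by instrumental variables. In our example no repair is possible.

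Lower bounds for all estimators under adaptive sampling were obtained by Lattimore \cite{Lat} and by Khamaru et al.\ \cite{Kha}. There the regressors are chosen freely, and the conclusion is that the squared error, normalized by the Gram matrix, is inflated by logarithmic and dimensional factors. Here each regressor contains fresh noise that the controller cannot cancel, and the unnormalized error does not decrease at all.

On the positive side, the self-normalized inequality of Abbasi-Yadkori et al.\ \cite{APS} bounds the error of least squares by a multiple of $\sqrt{(n\log R)/T}$. Theorem~\ref{thm:rate} replaces this by its square, plus the unavoidable $\sqrt{n/T}$, and shows that no further improvement is possible.

\section{The ingredients: system, excitation, regret}

We use the linear model of \cite[Section~VI]{Rag}, with the known noise variance scaled to one:
\begin{equation}\label{eq:sys}
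Y_{t+1}=AY_t+U_t+V_{t+1},\qquad t=1,2,\ldots
\end{equation}
The $V_t$ are i.i.d.\ $N(0,I)$ in $\Reals^n$. The initial state $Y_1$ is independent of the noise, and its law does not depend on $A$. We put $Y_0=0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The uncertainty set is $\Lambda=\{A:\|A\|\le1\}$.

A controller $\gamma$ is a sequence of Borel maps $U_t=\gamma_t(Y^t,U^{t-1})$, and $\Pi_{A,\gamma}$ is the law of the closed loop. The inputs are functions of the outputs, so we may regard an estimator as a function of $Y^T$. The minimax error and the regret are
\begin{align*}
e_T(\Lambda,\gamma)&=\inf_{\hat A}\sup_{A\in\Lambda}\E_{A,\gamma}\|\hat A(Y^T)-A\|,\\
R_T(\gamma,A)&=\E_{A,\gamma}\sum_{t=1}^T\|AY_t+U_t\|^2 .
\end{align*}
With no data the minimax error is one, attained by $\hat A=0$. We write
\[
G_T=\sum_{t=1}^TY_tY_t^\tr,\qquad X_{t+1}=Y_{t+1}-U_t ,
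\]
so that $X_{t+1}=AY_t+V_{t+1}$ is observable.

\begin{definition}
As in \cite{Rag}, $\gamma$ has the $(c,\delta)$-persistent excitation property if, for some $T_0$,
\begin{equation}\label{eq:PE}
\inf_{A\in\Lambda}\Pi_{A,\gamma}(G_T\succeq cTI)\ge1-\delta
\end{equation}
for all $T\ge T_0$. We call $\gamma$ \emph{persistently exciting} if there is a $c>0$ for which it has this property for every $\delta\in(0,1)$.
\end{definition}

Below, $C$ denotes a universal constant that may change from line to line.

\section{Prelude: a likelihood that telescopes}

For $0<a\le1$, consider the scaled reflections
\[
\cS_a=\{A: A=A^\tr,\ A^2=a^2I\}\subset\Lambda .
\]
On this set, delay feedback makes the likelihood of a long trajectory depend on only a few matrix-vector products.

\begin{proposition}\label{prop:bayes}
Let $\cJ\subseteq\{1,\ldots,T\}$ be a deterministic set containing $T$. Suppose that $U_t=Y_{t-1}$ for all $t\le T$ outside $\cJ$. There is a prior $\mu$ on $\cS_a$, depending only on $n$ and $a$, under which every estimator satisfies:
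\begin{enumerate}
\item $\E\|\hat A-A\|\ge a$, if $|\cJ|<\lfloor n/2\rfloor$;
\item $\E\|\hat A-A\|\ge(2-\sqrt2)a$, if $n=3$ and $\cJ=\{T\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a trajectory $y^T$, and let $B=\hat A(y^T)$. The density of the trajectory given $y_1$ is
\[
\ell(A)\propto\exp\Big(-\frac12\sum_{t=1}^{T-1}\|y_{t+1}-u_t-Ay_t\|^2\Big).
\]
For $A\in\cS_a$ we have $\|Ay_t\|=a\|y_t\|$, so only the cross terms involve $A$. Since $A$ is symmetric, they telescope:
\begin{align*}
&\sum_{t=1}^{T-1}\langle y_{t+1}-u_t,Ay_t\rangle\\
&\qquad=\langle y_{T-1},Ay_T\rangle+\sum_{t=1}^{T-1}\langle y_{t-1}-u_t,Ay_t\rangle .
\end{align*}
Hence, on $\cS_a$,
\begin{equation}\label{eq:suff}
\ell(A)\text{ depends on $A$ only through }(Ay_t)_{t\in\cJ}.
\end{equation}

\emph{Case 1.} Let $\mu$ be the law of $OA_0O^\tr$, where $O$ is a Haar orthogonal matrix and $A_0\in\cS_a$ has exactly $\lfloor n/2\rfloor$ positive eigenvalues. Fix $A$ in the support of $\mu$, and let $W$ be the orthogonal complement of $\{y_t,Ay_t:t\in\cJ\}$.

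Each eigenspace of $A$ has dimension greater than $|\cJ|$. So there are unit vectors $v_\pm$ with $Av_\pm=\pm av_\pm$ that are orthogonal to $y_t$ for all $t\in\cJ$. They are then also orthogonal to $Ay_t$, so they lie in $W$.

Let $h$ be Haar distributed among the orthogonal maps that fix $W^\perp$ pointwise. For any matrix $B'$, evaluating the quadratic form of $hAh^\tr-B'$ at $hv_+$ and $hv_-$ gives
\begin{align*}
2\|hAh^\tr-B'\|\ge2a&-\langle hv_+,B'hv_+\rangle\\
&+\langle hv_-,B'hv_-\rangle .
\end{align*}
The vectors $hv_+$ and $hv_-$ have the same law, so $\E_h\|hAh^\tr-B'\|\ge a$.

Next, let $k$ be independent of $h$ and Haar distributed among the orthogonal maps that fix every $y_t$, $t\in\cJ$. Then $kh$ has the same law as $k$. Moreover, $khAh^\tr k^\tr y_t=kAk^\tr y_t$ for $t\in\cJ$. By \eqref{eq:suff},
\begin{align*}
&\E_k\big[\ell(kAk^\tr)\,\|kAk^\tr-B\|\big]\\
&\qquad=\E_{k,h}\big[\ell(kAk^\tr)\,\|hAh^\tr-k^\tr Bk\|\big]\\
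&\qquad\ge a\,\E_k\,\ell(kAk^\tr).
\end{align*}
The prior is invariant under conjugation, so integrating over $A$ gives $\int\ell\,\|A-B\|\,d\mu\ge a\int\ell\,d\mu$. Integrating over $y^T$ proves the claim.

\emph{Case 2.} Let $\mu$ be the law of $A=sa(I-2vv^\tr)$, where $s$ is a fair sign and $v$ is an independent uniform unit vector. For $T=1$ the claim follows from the symmetry of $\mu$. For $T\ge2$ we may assume $y_T\ne0$.

Put $e=y_T/\|y_T\|$ and write $\pm v=e\cos\phi+w\sin\phi$, with $\phi\in[0,\pi/2]$ and $w$ a unit vector orthogonal to $e$. Under $\mu$, the variables $s,\phi,w$ are independent, $w$ is uniform, and $\phi$ has density $\sin\phi$.

The involution $(s,\phi,w)\mapsto(-s,\pi/2-\phi,-w)$ sends $A$ to a matrix $A'$ with
\[
A-A'=2sa(I-ee^\tr-ww^\tr).
\]
Thus $\|A-A'\|=2a$, and $\ell(A)=\ell(A')$ by \eqref{eq:suff}. The involution preserves the measure $d\nu=\min(1,\cot\phi)\,d\mu$. The triangle inequality now gives $\int\ell\,\|A-B\|\,d\mu\ge a\int\ell\,d\nu$. Integrating over $y^T$,
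\begin{equation}\label{eq:angle}
\E\|\hat A-A\|\ge a\,\E\min(1,\cot\Phi),
\end{equation}
where $\Phi$ is the angle between $Y_T$ and the line $\Reals v$.

To find the law of $\Phi$, define polynomials by $F_0=0$, $F_1=1$ and $F_{j+1}(x)=xF_j(x)+F_{j-1}(x)$. Then
\[
Y_T=F_T(A)Y_1+\sum_{t=2}^TF_{T+1-t}(A)V_t .
\]
Let $Q=A/a$. Since $Q^2=I$ and $F_j$ has the parity of $j-1$, we have $F_j(A)=F_j(a)Q^{j-1}$. Therefore
\[
Q^{T-1}Y_T=F_T(a)Y_1+\sum_{t=2}^TF_{T+1-t}(a)Q^{t-1}V_t .
\]
This vector is independent of $A$, because $Q$ is orthogonal. It makes the same angle with $\Reals v$ as $Y_T$ does. So $\Phi$ has density $\sin\phi$, and the expectation in \eqref{eq:angle} is $\int_0^{\pi/2}\min(\sin\phi,\cos\phi)\,d\phi=2-\sqrt2$.
\end{proof}

It is a familiar idea that a few matrix-vector products leave a rotation-invariant matrix undetermined. Chen and Hazan \cite{CheHaz} use it for the first $O(n)$ steps of a control problem. The identity \eqref{eq:suff} makes it available at every horizon.

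\section{Excitation without identification}

\begin{theorem}\label{thm:main}
Let $\gamma^\circ$ be the controller $U_t=Y_{t-1}$. It is persistently exciting in every dimension, with $c=1/10$. Nevertheless, for every $T\ge1$,
\begin{align*}
e_T(\Lambda,\gamma^\circ)&=1&&\text{if }n\ge4,\\
e_T(\Lambda,\gamma^\circ)&\ge2-\sqrt2&&\text{if }n=3 .
\end{align*}
For $n\ge3$, no sequence of estimators converges to $A$ in $\Pi_{A,\gamma^\circ}$-probability for every $A\in\Lambda$.
\end{theorem}

\begin{proof}
The bounds on $e_T$ follow from Proposition~\ref{prop:bayes} with $a=1$ and $\cJ=\{T\}$, together with $e_T\le1$.

Suppose that a consistent sequence exists. After projection onto $\Lambda$ it is bounded and still consistent. The prior $\mu$ does not depend on $T$, so the Bayes risk tends to zero by dominated convergence. This contradicts Proposition~\ref{prop:bayes}.

Persistent excitation follows from the next lemma, proved in Appendix~\ref{app:PE}.
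\end{proof}

\begin{lemma}\label{lm:PE}
For each $n$ there is a constant $C_n$ such that $\Pi_{A,\gamma^\circ}(G_T\succeq TI/10)\ge1-C_n/T$ for all $A\in\Lambda$ and all $T$.
\end{lemma}

In the language of time series, the second-order autoregression $Y_{t+1}=AY_t+Y_{t-1}+V_{t+1}$ has no consistent estimator in dimension $n\ge3$. This is so even though the noise law and the second coefficient are known. The hard matrices form a Lebesgue-null set. That is unavoidable, because with Gaussian noise and a diverging Gram matrix, least squares is consistent for almost every parameter \cite{Ste,Kum}.

The identification lower bounds of \cite{Rag} pass through the inequality $e_T(\Lambda,\gamma)\ge b_T(\gamma)$, where
\[
b_T(\gamma)=\sup_{\eps,S}\ \frac\eps2\inf_{\hat A}\max_{A\in S}\Pi_{A,\gamma}(\hat A\ne A)
\]
and $S$ ranges over the $\eps$-separated subsets of $\Lambda$. Under $\gamma^\circ$ this step loses everything, however the testing error is then bounded.

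\begin{proposition}
If $\gamma$ is persistently exciting, then $b_T(\gamma)\to0$.
\end{proposition}

\begin{proof}
It is enough to consider $T^{-1/4}\le\eps\le2$. A volume comparison gives $|S|\le(3T^{1/4})^{n^2}$. For distinct $A,B\in S$, put
\[
\xi=\sum_{t<T}\langle(B-A)Y_t,V_{t+1}\rangle,\quad q=\sum_{t<T}\|(B-A)Y_t\|^2 .
\]
Under $A$, the log-likelihood ratio of $B$ to $A$ is $\xi-q/2$, and $\E e^{\xi/2-q/8}=1$. If this log-ratio is nonnegative and $G_{T-1}\succeq c(T-1)I$, then $\xi/2-q/8\ge c(T-1)\eps^2/8$. By Markov's inequality, for $T>T_0$ maximum likelihood over $S$ errs with probability at most $\delta+|S|e^{-c(T-1)\eps^2/8}$. The second term tends to zero uniformly in $\eps$ and $S$, and $\delta$ is arbitrary.
\end{proof}

\section{Identification in dimensions one and two}

We now show that no controller, linear or not, produces such an example in a smaller dimension.

\begin{theorem}\label{thm:two}
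Let $n\le2$ and $c>0$. There is a constant $C_c$, depending only on $c$, such that every controller satisfying \eqref{eq:PE} at a time $T\ge2$ has
\[
e_{T+1}(\Lambda,\gamma)\le C_cT^{-1/30}+2\delta .
\]
In particular, $e_T(\Lambda,\gamma)\to0$ for every persistently exciting $\gamma$.
\end{theorem}

\begin{proof}
For $n=1$, use the sign estimator \cite{SoShin}
\[
\frac{\sum_{t\le T}\operatorname{sgn}(Y_t)X_{t+1}}{\sum_{t\le T}|Y_t|}
=A+\frac{\sum_{t\le T}\operatorname{sgn}(Y_t)V_{t+1}}{\sum_{t\le T}|Y_t|},
\]
clipped to $[-1,1]$. The last numerator has second moment at most $T$. For $t\ge2$, given the past, $|Y_t|>1/2$ with probability at least $1/2$. By Chebyshev's inequality, the denominator exceeds $T/8$ except with probability $C/T$. The risk is thus at most $C/\sqrt T$, for every controller.

Let $n=2$. We first reduce to Bayes risks. Replacing an estimate of norm greater than $2$ by zero does not increase the loss. The estimators with values in $2\Lambda$ form a convex, weakly compact subset of $L^2(\Pi_{0,\gamma})$. The laws of $Y^{T+1}$ under different $A$ are equivalent, so each risk is convex and continuous on this set, hence weakly lower semicontinuous. By Fan's minimax theorem \cite{Fan}, $e_{T+1}$ is the supremum of the Bayes risks of finitely supported priors.

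Fix such a prior, and let $\bar A=\E[A\mid Y^{T+1}]$. Write $\sigma(x,y)$ for the smaller singular value of the $2\times2$ matrix $[x,y]$, and set
\[
s_t=\min\{1,\sigma(Y_{t-1},Y_t)\},\qquad\Xi=\sum_{t=2}^Ts_t .
\]
We need two lemmas, proved in Appendices~\ref{app:post} and~\ref{app:geom}. The first says that well-conditioned consecutive pairs force the posterior to concentrate. The second extracts such pairs from excitation.

\begin{lemma}\label{lm:post}
For every controller and every finitely supported prior on $\Lambda$, $\E[\Xi\,\|\bar A-A\|^2]\le24T^{3/4}$.
\end{lemma}

\begin{lemma}\label{lm:geom}
Let $\beta\ge1$ and $0<\kappa\le1$. Let $N_\kappa$ count the times $2\le t\le T$ with $\dist(Y_t,\Reals Y_{t-1})\le\kappa$. If $G_T\succeq cTI$ and $\sigma(Y_s,Y_t)\le\beta$ for all $s,t\le T$, then
\[
cT\le54\beta^2(\Xi/\kappa+N_\kappa+1).
\]
\end{lemma}

Take $\beta=T^{1/28}$ and $\kappa=\beta^{-3}$. If some pair $s,t\le T$ has $\sigma(Y_s,Y_t)>\beta$, output $[X_{s+1},X_{t+1}][Y_s,Y_t]^{-1}$. The error is at most $\sqrt2\max_{2\le t\le T+1}\|V_t\|/\beta$, so this case contributes at most $C\sqrt{\log T}/\beta$ to the risk. Otherwise output $\bar A$, whose error is at most $2$.

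Given $A$ and $Y^{t-1}$, the component of $Y_t$ along a unit vector orthogonal to $Y_{t-1}$ is Gaussian with variance one. Hence $\E N_\kappa\le\kappa T$. By Markov's inequality, $N_\kappa+1\le cT/(108\beta^2)$ except with probability $216/(c\beta)$.

By Lemma~\ref{lm:geom}, outside an event of probability $\delta+216/(c\beta)$, we output $\bar A$ only when $\Xi\ge\xi_0$, where $\xi_0=cT/(108\beta^5)$. Lemma~\ref{lm:post} gives
\[
\E\big[\|\bar A-A\|\,1_{\{\Xi\ge\xi_0\}}\big]\le\Big(\frac{24T^{3/4}}{\xi_0}\Big)^{1/2}\le\frac{C}{\sqrt c\,\beta}.
\]
Adding the contributions, and using $\sqrt{\log T}/\beta\le CT^{-1/30}$, finishes the proof.
\end{proof}

We have not optimized the exponent. For $n=2$ the estimator is not explicit and may depend on the controller.

\section{Rates of identification under a regret budget}

The closed loop in Theorem~\ref{thm:main} is exponentially unstable on $\cS_1$. We now ask how much a controller can hide when its regret is limited. Let
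\[
\Gamma_T(R)=\Big\{\gamma:\sup_{A\in\Lambda}R_T(\gamma,A)\le R\Big\}.
\]
Let $\hat A=\sum_{t<T}X_{t+1}Y_t^\tr G_{T-1}^{-1}$ be the least-squares estimate, and let $\hat V_{t+1}=X_{t+1}-\hat AY_t$ be its residuals. We add their lag-one autocovariance:
\begin{equation}\label{eq:est}
\check A=\hat A+\frac1{T-2}\sum_{t=2}^{T-1}\hat V_{t+1}\hat V_t^\tr .
\end{equation}
If $G_{T-1}$ is singular or $\|\check A\|>2$, we output zero instead. This estimator requires no knowledge of $\gamma$ or $R$. The link between residual autocorrelation and estimation error is classical for stable autoregressions \cite{Dur}. A different correction by residuals is used in \cite{Kha} to obtain asymptotic normality.

\begin{theorem}\label{thm:rate}
Assume $\E\|Y_1\|^2\le n$, and put
\[
\psi=\min\Big\{1,\ \sqrt{\frac nT}+\frac{n\log R}{T}\Big\}.
\]
There are universal constants $c_1,C_1>0$ such that:
\begin{enumerate}
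\item For all $n\ge1$ and $R\ge T\ge3$, the estimator \eqref{eq:est} has expected error at most $C_1\psi$, for every $A\in\Lambda$ and $\gamma\in\Gamma_T(R)$.
\item For all $T\ge n\ge3$ and $R\ge T^{12}$, some $\gamma\in\Gamma_T(R)$ has $e_T(\Lambda,\gamma)\ge c_1\psi$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the upper bound}

Let $L=n\log R$ and $N=T-2$. The error never exceeds $3$, so we may assume $L\le c_0T$ for a small universal $c_0$. In particular, $n\le T$ and $T$ is large. Sums without limits run over $2\le t\le T-1$.

Write $Y_t=m_t+V_t$, where $m_t=AY_{t-1}+U_{t-1}$. Put $G=G_{T-1}$ and $H=I+\sum m_tm_t^\tr$. Since $\E\sum\|m_t\|^2\le R$ and $\E\Tr G\le R+nT\le2R^2$, both $\sum\|m_t\|^2$ and $\Tr G$ are at most $R^3$, except with probability $3/T$.

We use \cite[Theorem~1]{APS} in the following form. If $x_t\in\Reals^n$ is predictable, $\xi_t$ is conditionally $N(0,1)$, and $K=I+\sum_tx_tx_t^\tr$, then with probability at least $1-\eta$,
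\[
\Big\|K^{-1/2}\sum_tx_t\xi_t\Big\|^2\le\log\det K+2\log(1/\eta).
\]
Apply this with $\xi_t=\langle v,V_t\rangle$ and $\eta=5^{-n}/T$, where $v$ ranges over a $1/2$-net of the unit sphere with at most $5^n$ points. Take $x_t$ to be $Y_{t-1}$, $Y_{t-2}$ and $m_t$ in turn. Except with total probability $6/T$, each of the matrices
\begin{equation}\label{eq:sn}
\begin{gathered}
\sum_{t=1}^{T-1}V_{t+1}Y_t^\tr(I+G)^{-1/2},\qquad\sum V_tm_t^\tr H^{-1/2},\\
\sum V_{t+1}Y_{t-1}^\tr(I+G)^{-1/2}
\end{gathered}
\end{equation}
then has norm at most $C\sqrt L$. Next, let
\[
\Delta=\Big\|\sum V_tV_t^\tr-NI\Big\|+\Big\|\sum V_{t+1}V_t^\tr\Big\| .
\]
For $k$ independent standard Gaussian vectors $g_i\in\Reals^d$, one has $\E\|\sum_ig_ig_i^\tr-kI\|\le C(\sqrt{dk}+d)$ \cite[Section~4.7]{Ver}. Apply this to the $V_t$, and to the pairs $(V_t,V_{t+1})$ for even and odd $t$ separately. It gives $\E\Delta\le C\sqrt{nT}$.

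Let $\mathcal E$ be the event that the bounds on \eqref{eq:sn} hold and $\Delta\le N/4$. Its complement has probability at most $C\sqrt{n/T}$. On $\mathcal E$, for every unit vector $v$,
\begin{align*}
v^\tr Gv&\ge v^\tr Hv-1-C\sqrt{L\,v^\tr Hv}+3N/4\\
&\ge\tfrac12v^\tr Hv+\tfrac12T ,
\end{align*}
provided $c_0$ is small enough. Hence
\begin{equation}\label{eq:auto}
G\succeq TI/2,\qquad H\preceq2G,\qquad I+G\preceq2G .
\end{equation}
The least-squares error $D=\hat A-A$ therefore satisfies $\|DG^{1/2}\|\le C\sqrt L$ and $\|D\|\le1$.

Substituting $\hat V_{t+1}=V_{t+1}-DY_t$ into \eqref{eq:est} gives
\begin{align*}
N(\check A-A)={}&D\Big(NI-\sum V_tV_t^\tr\Big)+\sum V_{t+1}V_t^\tr\\
&-D\sum m_tV_t^\tr-\sum V_{t+1}Y_{t-1}^\tr D^\tr\\
&+\sum(DY_t)(DY_{t-1})^\tr .
\end{align*}
The first line has norm at most $\Delta$. By \eqref{eq:sn} and \eqref{eq:auto}, each term in the second line has norm at most $C\sqrt L\,\|DG^{1/2}\|\le CL$. By Cauchy--Schwarz, the last term has norm at most $\|DG^{1/2}\|^2\le CL$.

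Thus, on $\mathcal E$, we have $\|\check A-A\|\le(\Delta+CL)/N\le1$, and the estimate is not replaced by zero. Taking expectations and adding the contribution of the complement of $\mathcal E$ proves part 1.\hfill$\square$

\subsection{Proof of the lower bound}

We give one controller for each term of $\psi$.

The term $\sqrt{n/T}$ is standard, and follows from \cite[Proposition~1 and Theorem~1]{Rag}. Take as auxiliary kernels the law of $Y_1$ at time one and $N(0,I)$ afterwards. For any $\Lambda'\subseteq\Lambda$ with $\eps$-packing number $P$, those results give
\[
e_T(\Lambda,\gamma)\ge\frac\eps2\Big(1-\frac{\frac12\sup_{A\in\Lambda'}R_T(\gamma,A)+\log2}{\log P}\Big).
\]
Use the zero controller, whose regret on $\Lambda$ is at most $nT^2\le R$. Let $\eta=\frac12\sqrt{n/T}$, $\Lambda'=\eta\Lambda$ and $\eps=\eta/4$. Then $P\ge4^{n^2}$ by volume. On $\Lambda'$ we have $\E\|Y_t\|^2\le4n/3$, so $R_T\le n^2/3$. It follows that $e_T\ge\eta/16$.

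For the other term, set
\[
a=\min\Big\{1,\frac{n\log R}{504\,T}\Big\}.
\]
We run the delay feedback on $\cS_a$ and reset the state periodically. Since $A^2$ is known, a reset needs no knowledge of $A$, and it adds only three times to $\cJ$. We can therefore afford of order $n$ resets.

Suppose $n\ge10$. Let $b=\lfloor n/10\rfloor$, and divide time into blocks of length $\tau=\lceil T/b\rceil\ge10$. Apply $U_t=g_tY_{t-1}$, where the gains in each block are
\[
0,\ 1,\ \ldots,\ 1,\ 0,\ -a^2 .
\]
Proposition~\ref{prop:bayes} applies with $|\cJ|\le3b+1<\lfloor n/2\rfloor$. For $3\le n\le9$, use $\gamma^\circ$ instead, regarded as a single block of length $\tau=T$. In both cases $\tau\le\min\{T,21T/n\}$, and every estimator has Bayes risk at least $(2-\sqrt2)a$.

Let $A\in\cS_a$. If $t$ is the last time of a block with the gains displayed above, then
\begin{align*}
Y_{t+1}&=A(AY_{t-1}+V_t)-a^2Y_{t-1}+V_{t+1}\\
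&=AV_t+V_{t+1}.
\end{align*}
So every block starts from a state of $L^2$ norm at most $2\sqrt n$. Let $r_i$ be the largest $L^2$ norm among the first $i$ states of a block. Then $r_{i+1}\le(1+a)r_i+\sqrt n$, and hence
\begin{equation}\label{eq:growth}
\|Y_t\|_{L^2}\le(\tau+1)\sqrt n\,e^{a\tau}\le2T^{3/2}e^{a\tau},\quad t\le T .
\end{equation}

To control the regret on all of $\Lambda$, put $M=7T^2e^{a\tau}$. Let $\gamma$ be the controller above, modified to apply zero whenever $\|Y_{t-1}\|>M$. Then $\|U_t\|\le M$. For every $A\in\Lambda$ this gives $\|AY_t+U_t\|_{L^2}\le t(M+\sqrt n)$, so
\[
R_T(\gamma,A)\le64T^7e^{2a\tau}\le T^{11}R^{1/12}\le R .
\]

Finally, drive the modified and unmodified loops with the same $A\in\cS_a$, initial state and noise. By \eqref{eq:growth} and a union bound, their trajectories agree up to time $T$ except with probability $4/49$. On $\cS_a$, replacing an estimate of norm greater than $2a$ by zero does not increase the loss, so we may assume that the loss is at most $3a$. The Bayes risk under $\gamma$ is therefore at least
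\[
(2-\sqrt2)a-\tfrac{12}{49}a\ge a/3 .
\]
Taking the worse of the two controllers proves part 2.\hfill$\square$

By \eqref{eq:auto}, when $n\log R\le c_0T$, every controller in $\Gamma_T(R)$ has $G_{T-1}\succeq TI/2$ with probability at least $1-C\sqrt{n/T}$. So the term $(n\log R)/T$ is not caused by poor excitation either.

\section{Conclusion}

For the system \eqref{eq:sys}, persistent excitation guarantees a vanishing minimax error exactly when $n\le2$. In higher dimensions, a one-step delay can keep any finite set of candidate systems distinguishable while leaving the whole uncertainty set unidentifiable. The passage from control to identification in \cite{Rag} thus needs more than excitation, and Theorem~\ref{thm:rate} gives its optimal form for regret budgets $R\ge T^{12}$. We have not determined the optimal rate for smaller budgets, or in dimension two.

\appendices

\section{Proof of Lemma~\ref{lm:PE}}\label{app:PE}

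We remove the growing modes with the characteristic polynomial, as in \cite{LaiWei85}. A second filter then makes the excitation constant independent of $n$.

Let $z$ denote the forward shift, and put $\Psi_A(z)=(z-z^{-1})I-A$. The closed loop is $\Psi_A(z)Y_t=V_{t+1}$ for $t\ge1$. The determinant $p_A=\det\Psi_A$ is a nonzero real Laurent polynomial. Suprema and integrals below are over the unit circle, with normalized measure.

Fix $A_0\in\Lambda$. There is a real Laurent polynomial $q$ such that
\begin{equation}\label{eq:filter}
\sup|qp_A|<1,\qquad\int|qp_A|^2>0.99
\end{equation}
at $A=A_0$. Indeed, for small $\eta>0$ the continuous function $\bar p_{A_0}/(|p_{A_0}|^2+\eta)$ satisfies both inequalities in place of $q$. Its Fej\'er means have real coefficients and converge uniformly. By continuity, \eqref{eq:filter} holds with the same $q$ for all $A$ in a neighborhood of $A_0$.

Choose $k$ so that $q$ involves only powers $z^j$ with $|j|\le k-n$. For $t>k$, let
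\[
\tilde Y_t=q(z)p_A(z)Y_t=q(z)\operatorname{adj}(\Psi_A(z))V_{t+1}.
\]
This is a finite moving average of the noise. Since $\|\Psi_A\|\le3$ on the circle, its covariance is
\[
\Sigma_A=\int|qp_A|^2(\Psi_A^*\Psi_A)^{-1}\succeq0.11\,I .
\]
Apply Parseval's identity to $Y_1,\ldots,Y_T$, extended by zeros. With \eqref{eq:filter}, it gives
\[
\sum_{t=k+1}^{T-k}\tilde Y_t\tilde Y_t^\tr\preceq G_T .
\]
The sequence $\tilde Y_t$ is stationary, Gaussian and $2k$-dependent, and its variance is bounded uniformly over $A\in\Lambda$. By Chebyshev's inequality, the left side divided by $T$ is within $0.01$ of $\Sigma_A$ in norm, except with probability $O(1/T)$, uniformly on the neighborhood. Finitely many such neighborhoods cover $\Lambda$.

\section{Proof of Lemma~\ref{lm:post}}\label{app:post}

Let $\cF_t=\sigma(Y^t)$, and use a subscript $t$ for conditioning on $\cF_t$. Fix an entry $\alpha=A_{ij}\in[-1,1]$. For $t\ge2$, put
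\[
d_t=\E_t\alpha-\E_{t-1}\alpha,\qquad\omega_t=\Cov_t(\alpha,V_{t,i}).
\]
The $d_t$ are martingale differences, so $\sum_t\E d_t^2\le1$. We first show that
\begin{equation}\label{eq:omega}
\E\omega_t^2\le6\|d_t\|_{L^2}.
\end{equation}

Condition on $\cF_{t-1}$. Then $Y_t=m+V_t$, where $m=AY_{t-1}+U_{t-1}$ takes finitely many values and $V_t$ is independent of $A$. Let $f(y)=\E[\alpha\mid\cF_{t-1},Y_t=y]$ and $\xi=V_{t,i}$, and let a prime denote $\partial/\partial y_i$.

Observing $Y_t=y$ multiplies the posterior weights by a factor proportional to $\exp(\langle y,m\rangle-\|m\|^2/2)$. So $f$, $f'$ and $f''$ are bounded, and differentiation gives the usual identities
\begin{align*}
f'(Y_t)&=\Cov_t(\alpha,m_i)=-\omega_t,\\
f''(Y_t)&=\E_t\big[(\alpha-\E_t\alpha)(\xi-\E_t\xi)^2\big].
\end{align*}
In particular, $|f'(Y_t)|^2\le\E_t\xi^2$ and $|f''(Y_t)|\le2\E_t\xi^2$.

Apply Gaussian integration by parts in $\xi$ to the function $(f-\E_{t-1}\alpha)f'$, and then average over $\cF_{t-1}$. This gives
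\begin{align*}
\E\omega_t^2&=\E\big[d_t\big(\xi f'(Y_t)-f''(Y_t)\big)\big]\\
&\le3\,\E\big[|d_t|\,\E_t\xi^2\big]\le3\sqrt3\,\|d_t\|_{L^2},
\end{align*}
which proves \eqref{eq:omega}.

We now use $n=2$. By the definition of $s_t$, there are $\cF_t$-measurable $q,r\in[-1,1]$ such that $qY_{t-1}+rY_t$ is $s_t$ times the $j$th coordinate vector. The variable
\[
\chi=(qX_t+rX_{t+1})_i=s_t\alpha+qV_{t,i}+rV_{t+1,i}
\]
is $\cF_{t+1}$-measurable, and $\|\chi\|_{L^2}\le3$. The noise $V_{t+1}$ is independent of $(A,Y^t)$, so computing $\Cov_t(\alpha,\chi)$ in two ways gives
\[
s_t\Var_t(\alpha)+q\,\omega_t=\E_t[d_{t+1}\chi].
\]
Also $\E_t\Var_{T+1}(\alpha)\le\Var_t(\alpha)$. Summing over $t$, and using \eqref{eq:omega} and H\"older's inequality, we obtain
\begin{align*}
\E[\Xi\Var_{T+1}(\alpha)]&\le\sum_{t=2}^T\big(\|\omega_t\|_{L^2}+3\|d_{t+1}\|_{L^2}\big)\\
&\le\sqrt6\,T^{3/4}+3T^{1/2}\le6T^{3/4}.
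\end{align*}
Now sum over the four entries, and bound the spectral norm by the Frobenius norm.

\section{Proof of Lemma~\ref{lm:geom}}\label{app:geom}

The smaller singular value of a nonzero $2\times2$ matrix is at least its absolute determinant divided by its Frobenius norm. Hence
\begin{equation}\label{eq:dist}
\|x\|\le2\|y\|\ \Longrightarrow\ \dist(x,\Reals y)\le3\sigma(x,y).
\end{equation}
Let $v$ be a unit vector orthogonal to the longest of $Y_1,\ldots,Y_T$, and put $z_t=|\langle v,Y_t\rangle|$. By \eqref{eq:dist}, $z_t\le3\beta$ for all $t\le T$. Fix $2\le t\le T$, and let $\iota_t$ be the indicator that $t$ is counted by $N_\kappa$.

Suppose first that $\|Y_t\|>2\|Y_{t-1}\|$. Projecting onto $\Reals Y_t$, write $Y_{t-1}=\lambda Y_t+w$. Then $|\lambda|\le1/2$ and $\|w\|\le3\sigma(Y_{t-1},Y_t)\le3\beta s_t$. So $z_{t-1}\le z_t/2+3\beta s_t$.

Suppose instead that $\|Y_t\|\le2\|Y_{t-1}\|$. By \eqref{eq:dist}, either $\iota_t=1$ or $s_t\ge\kappa/3$. Since $z_{t-1}\le3\beta$, in both cases we have
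\[
z_{t-1}\le z_t/2+9\beta s_t/\kappa+3\beta\iota_t .
\]
Summing over $t$ and adding $z_T\le3\beta$ gives
\[
\sum_{t=1}^Tz_t\le18\beta\,\Xi/\kappa+6\beta(N_\kappa+1).
\]
The lemma follows because $cT\le\sum_tz_t^2\le3\beta\sum_tz_t$.

\end{document}
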